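\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Tomography of Non-Interacting Fermion States\\ from a Second-Moment Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Aaronson and Grewal that non-interacting fermion states can be learned efficiently.
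For $n$ fermions in $m$ modes, it shows that $O(m^2 n\log(1/\delta)/\eps^2)$ copies, $O(m^3 n\log(1/\delta)/\eps^2)$ time, and $2m$ fixed measurement bases achieve trace distance $\eps$ with probability $1-\delta$.
The copy and time bounds are smaller than the original ones by a factor of $mn/\eps^2$.
Earlier proofs combine a perturbation bound for matrices with a bound on the overlap of two fermion states.
We replace both by one identity, which is proved by expanding a square.
\end{abstract}

\section{Introduction}

A mode holds at most one fermion, so a configuration of $n$ fermions in $m$ modes is a string of $m$ bits with exactly $n$ ones.
A general pure state of the system assigns an amplitude to each of these $\binom{m}{n}$ strings.
When the fermions do not interact, the amplitudes are the $n\times n$ minors of a single $m\times n$ matrix with orthonormal columns.
To learn such a state is to find such a matrix by measuring copies of the state.

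Aaronson and Grewal \cite[Theorem 1.1]{AG23} showed that this can be done, with error $\eps$ and failure probability $\delta$, using $O(m^3n^2\log(1/\delta)/\eps^4)$ copies, $O(m^4n^2\log(1/\delta)/\eps^4)$ time, and $O(m)$ measurement bases.
We give a simpler proof, which uses the same beamsplitters and yields better bounds.

\begin{theorem}[Main result]\label{thm:main}
Let $1\le n\le m$, $\eps\in(0,1)$, and $\delta\in(0,1/2]$.
Given copies of an unknown state $\ket{\Psi}$ of $n$ non-interacting fermions in $m$ modes, Algorithm~1 returns an $m\times n$ matrix describing a non-interacting fermion state $\ket{\hat\Psi}$ such that $\dtr(\ket{\hat\Psi},\ket{\Psi})\le\eps$ with probability at least $1-\delta$.
It takes $O(m^2n\log(1/\delta)/\eps^2)$ copies and $O(m^3n\log(1/\delta)/\eps^2)$ classical time, and it measures each copy in one of $2m$ fixed bases.
\end{theorem}

Here $\dtr$ is the trace distance.
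It bounds the total variation distance between the outcomes of any measurement on the two states, so the theorem holds for total variation distance as well.

\subsection{Main Ideas}

Let $A$ be the matrix describing $\ket{\Psi}$, and let $K=AA^\dagger$ be its \emph{kernel matrix}, a projector of rank $n$.
Following \cite{AG23}, the algorithm computes a Hermitian estimate $\hat K$ of $K$ and places one fermion in each of the top $n$ eigenvectors of $\hat K$.

The usual analysis passes through a third matrix, the projector $P$ onto those eigenvectors.
One first shows that $P$ is close to $K$, although $P$ has been rounded away from $\hat K$.
One then shows that two states with nearby kernel matrices have large overlap.

We skip both steps by means of a thought experiment.
Suppose we measured which eigenvectors of $\hat K$ are occupied in the true state $\ket{\Psi}$.
The outcome would be a string $s\in\{0,1\}^m$, and the sorted list $\lambda$ of eigenvalues of $\hat K$ serves as a prediction of it.
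The mean squared error of this prediction is exactly the squared Frobenius error of the whole matrix:
\begin{equation}\label{eq:identity}
\E\norm{s-\lambda}^2=\norm{K-\hat K}_F^2 .
\end{equation}
The off-diagonal entries of $K$ in this basis are accounted for because $\norm{K}_F^2$ and $\norm{s}^2$ both equal $n$.
Now the outcome $(1,\dots,1,0,\dots,0)$ is the state that the algorithm returns, and every other outcome has squared distance at least $1/2$ from $\lambda$.
So Markov's inequality gives the following.

\begin{theorem}[Informal version of Theorem~\ref{thm:rounding}]
For any Hermitian matrix $\hat K$, the state $\ket{\hat\Psi}$ formed from its top $n$ eigenvectors satisfies
\[
\dtr(\ket{\hat\Psi},\ket{\Psi})\le\sqrt2\,\norm{K-\hat K}_F .
\]
\end{theorem}

It remains to estimate $K$ in Frobenius norm.
One measurement in each of our $2m$ bases produces a random matrix with mean $K$.
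Since each outcome contains only $n$ fermions, this matrix always has Frobenius norm at most $\sqrt{mn}$.
We regard it as one bounded random vector and average independent samples.
No individual entry needs to be controlled, so there is no union bound and no factor of $\log m$.

\subsection{Related Work}

The outline of the algorithm is due to Aaronson and Grewal \cite{AG23}: apply beamsplitters along $O(m)$ matchings, estimate $K$, and keep the top eigenvectors.
Matchings were used earlier to measure $K$ in \cite{Goo20}.
The analysis in \cite{AG23} controls the rounding by Weyl's inequality.
It bounds the overlap by writing it as a determinant, taking a singular value decomposition, and applying two lemmas to the singular values.
O'Gorman \cite{OG22} gave a learner based on classical shadows, with a larger polynomial cost.

The closest later proofs are those of Bittel, Mele, Eisert, and Leone \cite{BMEL24} and of Christensen and Zhao \cite{CZ26}.
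Bittel et al.\ start from the exact fidelity formula for pure Gaussian states and derive a sharp bound on trace distance in terms of the Frobenius distance between correlation matrices.
With it they learn any pure Gaussian state, of definite particle number or not, from $O(m^3\log(m/\delta)/\eps^2)$ copies.
We follow them in using the Frobenius norm.
Christensen and Zhao combine that bound with matrix concentration to learn the states considered here from $O(mn^2\log(m/\delta)/\eps^2)$ copies.
This is better than Theorem~\ref{thm:main} when $n\log m\ll m$, but it uses a fresh Haar-random basis for every copy.
The bound of Bittel et al.\ compares two valid states, so a noisy estimate must be rounded, and the rounding error bounded, before it applies.
Theorem~\ref{thm:rounding} applies to the noisy estimate itself, and its proof also recovers their bound at fixed particle number (Remark~\ref{rem:projector}).

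The idea of bounding infidelity through occupation numbers in a basis adapted to the target state is not new.
The fidelity witnesses of Gluza, Kliesch, Eisert, and Aolita \cite{GKEA18} use the expected number of wrongly occupied modes; see also \cite[Lemma 1]{BMEL24}.
What we add is to measure squared deviation from the \emph{unrounded} eigenvalues, so that the expectation is exactly the estimation error.
We are not aware of an earlier use of \eqref{eq:identity} for this purpose.

Rubin \cite{Rub26} exploits the fact that the noise on a pair of modes scales with the occupation of the pair, as we do in Lemma~\ref{lem:round}, to learn mixed Gaussian states from $O(m^3/\eps^2)$ adaptive single-copy measurements.
With joint measurements on all copies, Chen et al.\ \cite{CFG+26} use representation theory to show that the optimal number of copies for Gaussian states is $\Theta((m^2+\log(1/\delta))/\eps^2)$.
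Finally, our concentration inequality and its proof by hyperbolic cosines go back to Pinelis \cite{Pin94}.
We include a proof, so that the only theorems taken for granted are the Cauchy--Binet formula, the spectral theorem, and Markov's inequality.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and $\norm{X}_F=(\sum_{j,k}\abs{X_{jk}}^2)^{1/2}$ for the Frobenius norm of a matrix.
The latter is unitarily invariant and makes the Hermitian matrices a real Euclidean space.
For pure states, $\dtr(\ket{\Phi},\ket{\Psi})^2=1-\abs{\braket{\Phi|\Psi}}^2$.

\subsection{Non-Interacting Fermions}

A \emph{configuration} is a string $s\in\{0,1\}^m$ with $n$ ones, and $1_n$ is the configuration whose ones come first.
For $A\in\C^{m\times n}$, let $A_s$ consist of the rows selected by $s$.
The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\sum_s\abs{\det(A_s)}^2=\det(A^\dagger A).
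\end{equation}
If $A^\dagger A=I$, then $\ket{\Psi_A}\coloneqq\sum_s\det(A_s)\ket{s}$ is therefore a unit vector.
These vectors are the \emph{non-interacting fermion states}.

A beamsplitter network is given by a unitary $V\in\C^{m\times m}$.
It acts on states by the unitary $\varphi(V)$ whose entries are the $n\times n$ minors of $V$.
Thus $\varphi(V^\dagger)=\varphi(V)^\dagger$ and, again by Cauchy--Binet, $\varphi(V)\ket{\Psi_A}=\ket{\Psi_{VA}}$.

\subsection{Problem Setup}

The unknown state is $\ket{\Psi}=\ket{\Psi_A}$.
Its kernel matrix $K\coloneqq AA^\dagger$ is an orthogonal projector of rank $n$, so $\norm{K}_F^2=n$.
To \emph{measure with $V$} means to apply $\varphi(V)$ to a fresh copy of $\ket{\Psi}$ and observe the configuration.
As in \cite{AG23}, running time counts arithmetic operations, and diagonalizing an $m\times m$ Hermitian matrix costs $O(m^3)$.

We need one standard fact about the outcome distribution.

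\begin{lemma}\label{lem:mean}
If $s$ is the outcome of measuring with $V$, then $\E s_j=(VKV^\dagger)_{jj}$ for every mode $j$.
\end{lemma}

\begin{proof}
Let $b$ be row $j$ of $VA$.
Applying \eqref{eq:cb} to $VA$ with this row set to zero gives
\[
\Pr[s_j=0]=\det(I-b^\dagger b)=1-\norm{b}^2=1-(VKV^\dagger)_{jj}.\qedhere
\]
\end{proof}

\section{Learning Algorithm}\label{sec:algorithm}

For a residue $r$ modulo $m$, call $(j,k)$ an \emph{$r$-pair} if $1\le j<k\le m$ and $j+k\equiv r$.
The $r$-pairs are disjoint, and they cover all modes except those with $2j\equiv r$.
For $z\in\{1,i\}$, let $V_{r,z}$ be the network that applies
\[
\frac{1}{\sqrt2}\begin{pmatrix}1&z\\1&-z\end{pmatrix}
\]
to every $r$-pair and leaves the remaining modes alone.
These $2m$ networks define our measurement bases.

\begin{tcolorbox}[fonttitle=\bfseries,title={Algorithm 1: Learning a non-interacting fermion state}]
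\textbf{Input:} Copies of $\ket{\Psi}$, and parameters $\eps$ and $\delta$.

\textbf{Output:} A matrix $\hat A\in\C^{m\times n}$ with orthonormal columns.

\begin{enumerate}[leftmargin=*,label={\arabic*:}]
\item Fill in an $m\times m$ matrix $X$ as follows.
For each residue $r$, measure once with $V_{r,1}$ and once with $V_{r,i}$, call the outcomes $s$ and $t$, and set
\begin{align*}
X_{jk}=\overline{X_{kj}}&=\tfrac12(s_j-s_k)+\tfrac i2(t_j-t_k) &&\text{for each $r$-pair $(j,k)$},\\
X_{jj}&=\tfrac12(s_j+t_j) &&\text{for each $j$ with $2j\equiv r$}.
\end{align*}
\item Run step 1 a total of $N=\lceil 16mn\ln(2/\delta)/\eps^2\rceil$ times, and let $\hat K$ be the average of the resulting matrices.
\item Diagonalize $\hat K$. Return the matrix $\hat A$ whose columns are orthonormal eigenvectors for its $n$ largest eigenvalues, with ties broken arbitrarily.
\end{enumerate}
\end{tcolorbox}

Each entry $X_{jk}$ is assigned exactly once, when $r\equiv j+k$, and $X$ is Hermitian.
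One run of step~1 takes $2m$ copies and $O(m^2)$ time.
The algorithm therefore takes $2mN=O(m^2n\log(1/\delta)/\eps^2)$ copies and $O(m^2N+m^3)=O(m^3n\log(1/\delta)/\eps^2)$ time.

\section{Error Analysis}

We first bound the error of the output state by the error of $\hat K$, and then show that the latter is small.

\subsection{An Unrounded Estimate Suffices}

\begin{theorem}\label{thm:rounding}
Let $\hat K=Q\,\diag(\lambda)\,Q^\dagger$ be any $m\times m$ Hermitian matrix, with $Q$ unitary and $\lambda_1\ge\dots\ge\lambda_m$.
Let $\hat A$ consist of the first $n$ columns of $Q$, and let $\ket{\hat\Psi}=\ket{\Psi_{\hat A}}$.
Then
\[
\dtr(\ket{\hat\Psi},\ket{\Psi})^2\le2\norm{K-\hat K}_F^2 .
\]
\end{theorem}

\begin{proof}
Let $s$ be the outcome of measuring with $Q^\dagger$, and put $L=Q^\dagger KQ$.
We have $\E s_j=L_{jj}$ by Lemma~\ref{lem:mean}, and $\norm{s}^2=n=\norm{L}_F^2$.
Hence
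\[
\E\norm{s-\lambda}^2
=n-2\sum_j\lambda_jL_{jj}+\norm{\lambda}^2
=\norm{L-\diag(\lambda)}_F^2
=\norm{K-\hat K}_F^2 .
\]
If $s\ne1_n$, then $s_j=0$ and $s_k=1$ for some $j\le n<k$.
Since $\lambda_j\ge\lambda_k$, this forces
\[
\norm{s-\lambda}^2\ge\lambda_j^2+(1-\lambda_k)^2\ge\tfrac12(\lambda_j+1-\lambda_k)^2\ge\tfrac12 .
\]
By Markov's inequality, $\Pr[s\ne1_n]\le2\norm{K-\hat K}_F^2$.
Finally, $\varphi(Q)\ket{1_n}=\ket{\hat\Psi}$, so $\Pr[s\ne1_n]=1-\abs{\braket{\hat\Psi|\Psi}}^2$, which is the squared trace distance.
\end{proof}

\begin{remark}\label{rem:projector}
Although we do not need them, the earlier overlap bounds follow from the same argument.
If $\hat K$ is itself a projector of rank $n$, then $\lambda=1_n$, and $s\ne1_n$ forces $\norm{s-\lambda}^2\ge2$.
Thus $\dtr^2\le\frac12\norm{K-\hat K}_F^2$, which is the pure-state bound of \cite[Theorem 1]{BMEL24} at fixed particle number.
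As $K-\hat K$ has rank at most $2n$ and spectral norm at most $1$, this is at most $n$ times that spectral norm, which is \cite[Theorem 4.3]{AG23}.
\end{remark}

\subsection{Completing the Analysis}

\begin{lemma}\label{lem:round}
The matrix $X$ from step 1 satisfies $\E X=K$, and $\norm{X}_F^2\le mn$ always.
\end{lemma}

\begin{proof}
Fix $r$.
For an $r$-pair $(j,k)$, the $j$th and $k$th diagonal entries of $V_{r,z}KV_{r,z}^\dagger$ are
\[
\tfrac12(K_{jj}+K_{kk})+\mathrm{Re}(\bar zK_{jk})
\qquad\text{and}\qquad
\tfrac12(K_{jj}+K_{kk})-\mathrm{Re}(\bar zK_{jk}).
\]
So Lemma~\ref{lem:mean} gives $\E(s_j-s_k)=2\,\mathrm{Re}(K_{jk})$ and $\E(t_j-t_k)=2\,\mathrm{Im}(K_{jk})$.
For an unpaired mode it gives $\E s_j=\E t_j=K_{jj}$.
Hence $\E X=K$.

Because $s$ and $t$ are bit strings, an $r$-pair contributes at most $\frac12(s_j+t_j)+\frac12(s_k+t_k)$ to $\norm{X}_F^2$ through its two entries, and an unpaired mode contributes at most $\frac12(s_j+t_j)$.
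Each of the $m$ residues therefore contributes at most $\frac12\sum_j(s_j+t_j)=n$.
\end{proof}

The last ingredient is Hoeffding's inequality for vectors.

\begin{lemma}[Pinelis \cite{Pin94}]\label{lem:hoeffding}
Let $Y_1,\dots,Y_N$ be independent mean-zero random vectors in a real Euclidean space, each of norm at most $c>0$.
Then for every $\eta>0$,
\[
\Pr\bigl[\norm{Y_1+\dots+Y_N}\ge N\eta\bigr]\le2e^{-N\eta^2/(2c^2)} .
\]
\end{lemma}

\begin{proof}
Let $\theta=\eta/c^2$.
The function $f(u)=\cosh(\theta\sqrt u)$ is a power series in $u$ with nonnegative coefficients, so it is increasing and convex for $u\ge0$.
Fix a vector $w$ of norm $a$.
Then $\norm{w+Y_\ell}^2\le a^2+c^2+2\langle w,Y_\ell\rangle$.
The right side lies in the interval $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint.
Bounding $f$ by its chord on this interval gives
\[
\E\cosh(\theta\norm{w+Y_\ell})\le\tfrac12\cosh(\theta(a-c))+\tfrac12\cosh(\theta(a+c))=\cosh(\theta\norm{w})\cosh(\theta c).
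\]
Conditioning on $w=Y_1+\dots+Y_{\ell-1}$ and inducting on $\ell$, we get
\[
\E\cosh(\theta\norm{Y_1+\dots+Y_N})\le\cosh(\theta c)^N\le e^{N\theta^2c^2/2}.
\]
The claim follows from Markov's inequality, since $\cosh(\theta N\eta)\ge\frac12e^{\theta N\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Copies, time, and bases were counted in Section~\ref{sec:algorithm}.
The error $\hat K-K$ is the average of $N$ independent samples of $X-K$.
By Lemma~\ref{lem:round}, these have mean zero and Frobenius norm at most $\sqrt{mn}+\sqrt n\le2\sqrt{mn}$.
Lemma~\ref{lem:hoeffding} gives
\[
\Pr\bigl[\norm{\hat K-K}_F\ge\eps/\sqrt2\,\bigr]\le2e^{-N\eps^2/(16mn)}\le\delta .
\]
Outside this event, $\dtr(\ket{\hat\Psi},\ket{\Psi})\le\eps$ by Theorem~\ref{thm:rounding}.
\end{proof}

\section{Connections to Quantum State Tomography}

Aaronson and Grewal observed that their measurements also estimate an arbitrary $d$-dimensional mixed state $\rho$, and they obtained trace distance $\eps$ from $O(d^4\log(1/\delta)/\eps^2)$ copies \cite[Section 5]{AG23}.
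The analysis above saves a factor of $d$.

Take $m=d$, apply $V_{r,z}$ to $\rho$, and record a standard basis measurement as a string $s$ with a single one.
Then $\E s_j=(V_{r,z}\,\rho\,V_{r,z}^\dagger)_{jj}$, so the proof of Lemma~\ref{lem:round} gives $\E X=\rho$ and $\norm{X}_F^2\le d$.
By Lemma~\ref{lem:hoeffding}, the average $\hat\rho$ of $O(d^2\log(1/\delta)/\eps^2)$ samples of $X$ satisfies $\norm{\hat\rho-\rho}_F\le2\eps/\sqrt d$ with probability at least $1-\delta$.
The trace norm is at most $\sqrt d$ times the Frobenius norm, so the Hermitian matrix $\hat\rho$ is then within trace distance $\eps$ of $\rho$.
The total is $O(d^3\log(1/\delta)/\eps^2)$ copies, which recovers the known $d^3/\eps^2$ rate for unentangled measurements \cite{KRT17,GKKT20}.

\section{Open Problems}

We have not tried to minimize the number of copies.
Is there an equally short proof of a bound of order $mn^2/\eps^2$, as in \cite{CZ26}, with only $O(m)$ fixed bases?
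Aaronson and Grewal also asked whether $O(n)$ bases suffice.
Our estimator fills in every entry of $K$ separately and does not address that question.

The identity \eqref{eq:identity} depends on $K$ being a projector.
For a mixed state, its right side gains the term $\tr(K-K^2)$, which does not shrink as the estimate improves.
It would be interesting to find a replacement that gives a short proof of the mixed-state bound of \cite{Rub26}.

\begin{thebibliography}{BMEL24}

\bibitem[AG23]{AG23}
Scott Aaronson and Sabee Grewal.
\newblock Efficient tomography of non-interacting fermion states.
\newblock In \emph{Proceedings of TQC 2023}. arXiv:2102.10458.

\bibitem[BMEL24]{BMEL24}
Lennart Bittel, Antonio Anna Mele, Jens Eisert, and Lorenzo Leone.
\newblock Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography.
\newblock arXiv:2409.17953, 2024.

\bibitem[CFG$^+$26]{CFG+26}
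Senrui Chen, Marco Fanizza, Filippo Girardi, Ludovico Lami, Francesco Anna Mele, Michael Walter, and Freek Witteveen.
\newblock Optimal tomography of bosonic and fermionic Gaussian states.
\newblock arXiv:2607.11847, 2026.

\bibitem[CZ26]{CZ26}
Aria Christensen and Andrew Zhao.
\newblock Learning fermionic linear optics with Heisenberg scaling and physical operations.
\newblock arXiv:2602.05058, 2026.

\bibitem[GKEA18]{GKEA18}
M.~Gluza, M.~Kliesch, J.~Eisert, and L.~Aolita.
\newblock Fidelity witnesses for fermionic quantum simulations.
\newblock \emph{Physical Review Letters}, 120:190501, 2018. arXiv:1703.03152.

\bibitem[GKKT20]{GKKT20}
Madalin Gu\c{t}\u{a}, Jonas Kahn, Richard Kueng, and Joel~A. Tropp.
\newblock Fast state tomography with optimal error bounds.
\newblock \emph{Journal of Physics A}, 53(20):204001, 2020.

\bibitem[Goo20]{Goo20}
Google AI Quantum and Collaborators.
\newblock Hartree-Fock on a superconducting qubit quantum computer.
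\newblock \emph{Science}, 369(6507):1084--1089, 2020.

\bibitem[KRT17]{KRT17}
Richard Kueng, Holger Rauhut, and Ulrich Terstiege.
\newblock Low rank matrix recovery from rank one measurements.
\newblock \emph{Applied and Computational Harmonic Analysis}, 42(1):88--116, 2017.

\bibitem[O'G22]{OG22}
Bryan O'Gorman.
\newblock Fermionic tomography and learning.
\newblock arXiv:2207.14787, 2022.

\bibitem[Pin94]{Pin94}
Iosif Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock \emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Rub26]{Rub26}
Ron Rubin.
\newblock Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements.
\newblock arXiv:2611.13428, 2026.

\end{thebibliography}

\end{document}
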